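# A SHORT PROOF OF SPATIAL ADAPTION FOR PREDICTING RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller-Gronbach and Ritter found the exact asymptotic error of a two-stage method for integration and $L_p$-reconstruction, $1\le p<\infty$, of Gaussian random functions on $[0,1]$ with an unknown local Hölder constant, under Sacks-Ylvisaker conditions. We give a short, self-contained proof of their theorem. Resampling the first-stage increments makes the process independent of the design at negligible cost. Upper and lower bounds then follow together from a computation for fixed designs. The Sacks-Ylvisaker condition on the reproducing kernel Hilbert space is not needed.

## 1. Introduction

Consider a Gaussian random function

$$Y(t)=m(t)+g(t)\cdot X(f(t)),\qquad 0\le t\le1, \tag{1}$$

where $m$, $f$, $g$ are smooth deterministic functions and $X$ behaves locally like a Brownian motion. One wants to predict the integral of $Y$, or its whole path, from about $n$ values of one realization.

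The best placement of the observations depends on the local Hölder constant $\alpha=g\sqrt{f'}$. For known $\alpha$, see Sacks and Ylvisaker (1966) on integration, Speckman (1979) and Su and Cambanis (1993) on reconstruction, and Ritter (2000) for a survey. Blanke and Vial (2012) obtain error rates for fixed designs when the order of smoothness is unknown.

Müller-Gronbach and Ritter (1998), cited below as MGR, treat unknown $\alpha$. They estimate $\alpha$ from small clusters of points and distribute the remaining points according to the estimate. Their Theorem 1 gives the exact asymptotic errors of this method. (Our numbering of their statements follows the preprint of April 28, 1997.)

The difficulty is that the design depends on the process being interpolated. The proof in MGR, which is the only one we know, conditions on all first-stage values. It controls the conditional mean through a representation from Müller-Gronbach (1996) and estimates in a reproducing kernel Hilbert space. Eight lemmas lead to the upper bounds. The lower bounds are taken from the literature on minimal errors.

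Our starting point is that the design depends only on the *increments inside the clusters*, and that the total length of the clusters tends to zero. The covariance matrix of these increments is therefore almost diagonal. Exchanging them for an independent copy produces a process that is independent of the design, and it changes the interpolation error by only $o(1/n)$. This is negligible for integration and for reconstruction alike. What remains is an error formula for fixed designs and a law of large numbers. Only standard facts on Gaussian variables and elementary inequalities are used.

Several ingredients are borrowed. The covariance identity (4) and Lemma 1 are versions of a classical computation, see Sacks and Ylvisaker (1966) and Lemmas 1 and 2 of MGR. Lemma 2 plays the role of their Lemmas 3 and 4, with a different proof. MGR also split the process into a conditional mean and an independent remainder. The resampling formula (9) is known as conditioning by kriging, or Matheron's rule, see Journel and Huijbregts (1978) and Wilson et al. (2021). Passing to independent copies is the usual device of decoupling, see de la Peña and Giné (1999). Our contribution is to apply it to the cluster increments alone, which is done in Lemma 3.

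Sections 2 and 3 describe the assumptions and the method. The theorem is stated in Section 4 and proved in Section 5.

## 2. Smoothness Assumptions

Let $X$ be a centered Gaussian process on $[0,1]$ with covariance kernel $R$. Put $\Omega_+=\{(s,t):0<t<s<1\}$ and $\Omega_-=\{(s,t):0<s<t<1\}$. We keep the labels of MGR for the following conditions.

(A) *$R$ is continuous on $[0,1]^2$ and twice continuously differentiable on $\Omega_+$ and on $\Omega_-$. On each triangle the derivatives up to order two extend continuously to the closure. The subscripts $+$ and $-$ denote these extensions.*

(B) *$R^{(1,0)}_-(t,t)-R^{(1,0)}_+(t,t)=1$ for all $t\in[0,1]$.*

(D) *$m\in C^1([0,1])$.*

(E) *$g\in C^1([0,1])$ and $g>0$.*

(F) *$f$ maps $[0,1]$ into itself and has a positive, Lipschitz continuous derivative.*

MGR impose a further condition (C), namely that the functions $R_+^{(2,0)}(t,\cdot)$ form a bounded subset of the Hilbert space with reproducing kernel $R$. We do not assume it.

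We work with a continuous version of the process (1), which exists by Kolmogorov's criterion. The function

$$\alpha=g\sqrt{f'}$$

is Lipschitz continuous and bounded away from zero.

## 3. The Adaptive Method

Write $\|h\|_p=(\int_0^1|h|^p)^{1/p}$ for $p>0$. Let $c_p$ be the $p$-th absolute moment of the standard normal distribution. Put

$$\lambda=\begin{cases}(1/2+1/p)^{-1}&\text{for reconstruction in }L_p,\ 1\le p<\infty,\\ 2/3&\text{for integration,}\end{cases}\tag{2}$$

so that $2/3\le\lambda<2$. For $n\in\mathbb N$ the method of MGR has parameters $k=k_n$, $\delta=\delta_n$, and $\varepsilon=\varepsilon_n$. We require

(i) $k=\lceil n^{1/2-\gamma}\rceil$ with a fixed $0<\gamma<1/2$,

(ii) $0<\delta<1/k^2$ and $\delta=O(1/n)$,

(iii) $0<\varepsilon\le1$ and $\varepsilon\to0$.

Condition (iii) includes the choice $\varepsilon=n^{-\tau}$, $0<\tau<(1/2-\gamma)/2$, made in MGR. Note that $k^2\delta\to0$.

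The first stage observes $Y$ on the set $T$ that consists of $t_{0,k}=0$, $t_{k+1,0}=1$, and

$$t_{i,j}=z_i-k\delta/2+j\delta,\qquad z_i=\frac{2i-1}{2k},\qquad 1\le i\le k,\quad 0\le j\le k.$$

The $i$-th *cluster* is the union of the intervals $B_{i,j}=[t_{i,j-1},t_{i,j}]$, $1\le j\le k$. The clusters leave the *gaps* $J_i=[t_{i,k},t_{i+1,0}]$, $0\le i\le k$. These have lengths $|J_i|=\theta_i(1-k^2\delta)/k$, where $\theta_0=\theta_k=1/2$ and $\theta_i=1$ otherwise. The value $\alpha^\lambda(z_i)$ is estimated by

$$\widehat\alpha_i=\frac1{c_\lambda k}\sum_{j=1}^k|V_{i,j}|^\lambda,\qquad V_{i,j}=\delta^{-1/2}\bigl(Y(t_{i,j})-Y(t_{i,j-1})\bigr).$$

Put $\widetilde\alpha_i=\max(\widehat\alpha_i,\varepsilon)$ for $1\le i\le k$, as well as $\widetilde\alpha_0=\widetilde\alpha_1$ and $\widetilde\alpha_{k+1}=\widetilde\alpha_k$.

The second stage adds

$$r_i=\left\lfloor n\,\theta_i\cdot\frac{\widetilde\alpha_i+\widetilde\alpha_{i+1}}{2\sum_{j=1}^k\widetilde\alpha_j}\right\rfloor\tag{3}$$

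points to the gap $J_i$. Let $w_i$ be the affine function on $J_i$ with end values $\widetilde\alpha_i$ and $\widetilde\alpha_{i+1}$. The new points cut $J_i$ into $r_i+1$ intervals over which $w_i$ has equal integrals.

The resulting design $S_n\supset T$ has at most $N_n=n+k(k+1)+2$ points. The method $\widehat Y^\lambda_{N_n}$ returns the piecewise linear interpolant of $Y$ on $S_n$ or, for integration, the integral of this interpolant. Its errors are

$$e_p(\widehat Y^\lambda_{N_n},L_p)=\Bigl(E\|Y-\widehat Y^\lambda_{N_n}\|_p^p\Bigr)^{1/p},\qquad e_2(\widehat Y^\lambda_{N_n},\mathrm{Int})=\Bigl(E\Bigl|\int_0^1Y-\widehat Y^\lambda_{N_n}\Bigr|^2\Bigr)^{1/2}.$$

## 4. Results and Remarks

Let $\nu_p=\int_0^1(t(1-t))^{p/2}\,dt$, and write $a_n\approx b_n$ if $a_n/b_n\to1$. In particular $N_n\approx n$.

**Theorem 1.** *Suppose that the process (1) satisfies (A), (B), and (D)–(F). Choose $\lambda$ by (2) and the parameters subject to (i)–(iii). Then*

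$$e_2(\widehat Y^\lambda_{N_n},\mathrm{Int})\approx\frac1{2\sqrt3}\cdot\|\alpha\|_\lambda\cdot n^{-1}$$

*and, for every $1\le p<\infty$,*

$$e_p(\widehat Y^\lambda_{N_n},L_p)\approx(c_p\nu_p)^{1/p}\cdot\|\alpha\|_\lambda\cdot n^{-1/2}.$$

This is Theorem 1 of MGR, without condition (C) and with a wider choice of $\varepsilon$.

*Remark 1.* Suppose that (C) holds as well. Then the right-hand sides above are also the asymptotic minimal errors among all methods that use $n$ observations; see Remarks 1 and 2 of MGR and the references given there. Together with these known results, Theorem 1 yields the asymptotic optimality of the method, which is Corollary 1 of MGR. We neither use nor reprove the results on minimal errors.

*Remark 2.* Optimality may fail without (C), although Theorem 1 remains true. Let $W$ be a Brownian motion and $Y=X=W-\int_0^1W$. The kernel

$$R(s,t)=\min(s,t)-s-t+(s^2+t^2)/2+1/3$$

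satisfies (A) and (B), but $\int_0^1Y=0$ can be predicted without error.

## 5. Proof of Theorem 1

Let $Z=Y-m$, and assume throughout that $n$ is sufficiently large. Positive constants $c$ and the bounds expressed by $O(\cdot)$ and $o(\cdot)$ are deterministic. They are uniform in the indices $i,j$, in the points $s,t$, and in the design. They may depend on the process, on the constants in (i)–(iii), and on the exponents $p,q$.

### 5.1. Fixed designs

For a step function $h$ let $Z(h)=\int h\,dZ$, which is a finite linear combination of increments of $Z$. There is a continuous function $\kappa$ on $[0,1]^2$ such that

$$E\bigl(Z(h)\,Z(\tilde h)\bigr)=\int_0^1h\,\tilde h\,\alpha^2+\int_0^1\!\!\int_0^1h(x)\,\tilde h(y)\,\kappa(x,y)\,dx\,dy\tag{4}$$

for all step functions $h$ and $\tilde h$.

To see this, consider the covariance kernel $K(x,y)=g(x)g(y)R(f(x),f(y))$ of $Z$. By (A), (E), and (F), the derivatives $K^{(1,0)}$ and $K^{(1,1)}$ extend continuously to the closure of each triangle $\Omega_\pm$. Since $K^{(1,1)}$ is symmetric, its two extensions agree on the diagonal and define $\kappa$. By (B), the function $K^{(1,0)}(x,\cdot)$ jumps by $g^2(x)f'(x)=\alpha^2(x)$ at $x$. Hence, for $0<a<b<1$ and almost all $x$,

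$$K^{(1,0)}(x,b)-K^{(1,0)}(x,a)=\alpha^2(x)\,1_{[a,b]}(x)+\int_a^b\kappa(x,y)\,dy.$$

Integration over $x$ gives (4) for indicators of intervals in $]0,1[$. The general case follows by continuity of $K$ and bilinearity.

A *design* is a finite set $S\subset[0,1]$ containing $0$ and $1$. Its *cells* are the intervals between consecutive points. Let $\ell(t)$ be the length of the cell containing $t$, and let $\Delta$ be the largest cell length. For a function $v$, let $\mathcal E_Sv$ denote $v$ minus its piecewise linear interpolant on $S$. If $t$ lies in the cell $[a,b]$, then

$$\mathcal E_Sv(t)=\int h_t\,dv,\qquad h_t=1_{[a,t]}-\frac{t-a}{b-a}\,1_{[a,b]}.\tag{5}$$

The function $h_t$ vanishes outside this cell and satisfies $|h_t|\le1$ and $\int h_t=0$.

**Lemma 1.** *Let $1\le p<\infty$. For nonrandom designs $S$ we have, as $\Delta\to0$,*

$$E\Bigl(\int_0^1\mathcal E_SZ\Bigr)^2=\frac1{12}\int_0^1\alpha^2\ell^2+o(\Delta^2),$$

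$$E\|\mathcal E_SZ\|_p^p=c_p\nu_p\int_0^1\alpha^p\ell^{p/2}+o(\Delta^{p/2}).$$

*Proof.* Apply (4) to $h_s$ and $h_t$. Since $\int h_t=0$, we may replace $\kappa(x,y)$ by $\kappa(x,y)-\kappa(s,t)$. The double integral is therefore $o(\Delta^2)$, by uniform continuity of $\kappa$. The single integral vanishes if $s$ and $t$ lie in different cells. For $s\le t$ in the same cell $[a,b]$ it is

$$\alpha^2(a)\int h_sh_t+O(\Delta^2)=\alpha^2(a)\,\frac{(s-a)(b-t)}{b-a}+O(\Delta^2).$$

The pairs $(s,t)$ in a common cell have total area at most $\Delta$. Integrating over $s$ and $t$, and summing over the cells, we obtain

$$E\Bigl(\int_0^1\mathcal E_SZ\Bigr)^2=\frac1{12}\sum_{[a,b]}\alpha^2(a)\,(b-a)^3+o(\Delta^2).$$

Now take $s=t$. The variable $\mathcal E_SZ(t)$ is centered normal, and $x\mapsto x^{p/2}$ is uniformly continuous on bounded subsets of $[0,\infty[$. Thus

$$E|\mathcal E_SZ(t)|^p=c_p\,\alpha^p(a)\Bigl(\frac{(t-a)(b-t)}{b-a}\Bigr)^{p/2}+o(\Delta^{p/2}).$$

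The main term has integral $c_p\nu_p\,\alpha^p(a)(b-a)^{1+p/2}$ over $[a,b]$. Both claims follow, since $\alpha(a)=\alpha(t)+O(\Delta)$ for $t\in[a,b]$. □

### 5.2. Properties of the adaptive design

Let $\xi\in\mathbb R^{k^2}$ be the vector with components

$$\xi_{i,j}=V_{i,j}-E(V_{i,j})=\delta^{-1/2}Z(1_{B_{i,j}}).$$

The design $S_n$ is a measurable function of $\xi$. Let $\Gamma$ be the covariance matrix of $\xi$, and let $\Gamma_i$ be that of $\xi_i=(\xi_{i,1},\dots,\xi_{i,k})$.

Given $x\in\mathbb R^{k^2}$ with $d$ nonzero components, put $h=\delta^{-1/2}\sum x_{i,j}1_{B_{i,j}}$. Then $\|h\|_2=|x|$ and $\|h\|_1^2\le d\,\delta\,|x|^2$, where $|x|$ is the Euclidean norm. By (4),

$$x^\top\Gamma x=\int_0^1h^2\alpha^2+O(d\,\delta)\,|x|^2.$$

We use this first for arbitrary $x$, recalling that $k^2\delta\to0$. Then we use it for $x$ supported on the $i$-th cluster, whose length is $k\delta<1/k$. This gives, in operator norm,

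$$\|\Gamma^{-1}\|\le c,\qquad\|\Gamma_i-\alpha^2(z_i)\,\mathrm{Id}\|\le c/k.\tag{6}$$

Let $\ell_n$ and $\Delta_n$ denote the quantities $\ell$ and $\Delta$ for $S_n$, and put $\psi=\alpha^\lambda/\int_0^1\alpha^\lambda$.

**Lemma 2.** *For every $q>0$,*

$$E(n\Delta_n)^q=O(1),\qquad E\int_0^1\bigl|(n\ell_n)^q-\psi^{-q}\bigr|\to0.$$

*Proof.* Fix $i$. The vector $\zeta=\Gamma_i^{-1/2}\xi_i$ has independent standard normal components, and

$$\xi_i-\alpha(z_i)\,\zeta=\bigl(\Gamma_i^{1/2}-\alpha(z_i)\,\mathrm{Id}\bigr)\zeta.$$

By (6), all eigenvalues of the last matrix are $O(1/k)$. By (D), $E(V_{i,j})=O(\delta^{1/2})=O(1/k)$. Hence $V_{i,j}-\alpha(z_i)\zeta_j$ is normal with mean and standard deviation $O(1/k)$.

Since $\lambda/2\le1$, we have

$$\bigl||x|^\lambda-|y|^\lambda\bigr|\le|x-y|^{\lambda/2}\bigl(|x|^{\lambda/2}+|y|^{\lambda/2}\bigr).$$

By the Cauchy–Schwarz inequality, $|V_{i,j}|^\lambda-\alpha^\lambda(z_i)|\zeta_j|^\lambda$ is therefore $O(k^{-\lambda/2})$ in $L_r(P)$, for every even integer $r$. Moreover, $k^{-1}\sum_j(|\zeta_j|^\lambda-c_\lambda)$ is $O(k^{-1/2})$ in $L_r(P)$, because only $O(k^{r/2})$ terms in the expansion of its $r$-th power have nonzero mean. As $\lambda\ge2/3$, we conclude that

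$$E\bigl|\widehat\alpha_i-\alpha^\lambda(z_i)\bigr|^r\le c_{(r)}\,k^{-r/3}$$

with a constant $c_{(r)}$ that depends on $r$. By Markov's inequality, the event

$$G=\Bigl\{\max_{1\le i\le k}\bigl|\widehat\alpha_i-\alpha^\lambda(z_i)\bigr|\le k^{-1/4}\Bigr\}$$

satisfies $P(G^c)\le c_{(r)}k^{1-r/12}$. Taking $r$ large and using (i), we get

$$n^q\,P(G^c)\to0.\tag{7}$$

On $G$ the truncation by $\varepsilon$ is inactive, and $\sum_{j=1}^k\widetilde\alpha_j=(1+o(1))\,k\int_0^1\alpha^\lambda$. For $t\in J_i$, both $\widetilde\alpha_i$ and $\widetilde\alpha_{i+1}$ equal $(1+o(1))\,\alpha^\lambda(t)$. Thus $w_i$ is constant up to a factor $1+o(1)$. Since $n/k\to\infty$, formula (3) gives $r_i+1=(1+o(1))\,\theta_i\,n\,\psi(t)/k$. Consequently, on $G$ and for $t$ in the interior of $J_i$,

$$\ell_n(t)=(1+o(1))\,\frac{|J_i|}{r_i+1}=\frac{1+o(1)}{n\,\psi(t)}.\tag{8}$$

On the clusters, whose total length $k^2\delta$ tends to zero, we have $n\ell_n=n\delta\le c$. On $G^c$ we use $n\ell_n\le n$ and (7). Together with (8), this proves both claims. □

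### 5.3. Resampling the first stage

**Lemma 3.** *On an extension of the probability space there is a continuous process $Z^*=Z_n^*$ that has the law of $Z$, is independent of $S_n$, and satisfies*

$$\bigl(E\|\mathcal E_{S_n}(Y-Z^*)\|_p^p\bigr)^{1/p}=o(1/n)$$

*for every $1\le p<\infty$.*

*Proof.* Let $\xi^*$ be a copy of $\xi$ that is independent of $Z$. Put $\beta(t)=E(Z(t)\,\xi)\in\mathbb R^{k^2}$ and

$$Z^*(t)=Z(t)-\beta(t)^\top\Gamma^{-1}(\xi-\xi^*).\tag{9}$$

The process $U=Z-\beta^\top\Gamma^{-1}\xi$ is jointly Gaussian with $\xi$ and uncorrelated with it. So $U$, $\xi$, and $\xi^*$ are independent. Therefore $Z^*=U+\beta^\top\Gamma^{-1}\xi^*$ has the same law as $Z=U+\beta^\top\Gamma^{-1}\xi$. It is independent of $\xi$, and hence of $S_n$.

Apply (4) to $1_{[0,t]}$ and $1_{B_{i,j}}$. It shows that $\beta$ is Lipschitz continuous and that, almost everywhere,

$$\begin{aligned}\beta_{i,j}'(t)&=\delta^{-1/2}\Bigl(\alpha^2(t)\,1_{B_{i,j}}(t)+\int_{B_{i,j}}\kappa(t,y)\,dy\Bigr)\\&=\delta^{-1/2}\alpha^2(t_{i,j})\,1_{B_{i,j}}(t)+\rho_{i,j}(t).\end{aligned}$$

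Here $|\rho_{i,j}(t)|\le c\,\delta^{1/2}$, since $\alpha^2$ is Lipschitz continuous and $\kappa$ is bounded. The first term in the last line is constant on each cell of $T$.

Let $\underline t$ be the left endpoint of the cell of $T$ that contains $t$. The derivative of $Y-Z^*=m+\beta^\top\Gamma^{-1}(\xi-\xi^*)$ then has the form $u_0+u$, where $u_0$ is constant on each cell of $T$ and

$$u(t)=m'(t)-m'(\underline t)+\rho(t)^\top\Gamma^{-1}(\xi-\xi^*).$$

The variable $u(t)$ is normal. Its mean is $o(1)$ by (D). By (6), its variance is

$$2\rho(t)^\top\Gamma^{-1}\rho(t)\le c\,k^2\delta=o(1).$$

Hence $E\|u\|_p^{2p}\le\int_0^1E|u(t)|^{2p}\,dt\to0$.

Now fix a realization, and let $t$ lie in the cell $[a,b]$ of $S_n$. Since $S_n\supset T$, the function $u_0$ is constant on this cell, so that $\int h_tu_0=0$. By (5) and Hölder's inequality,

$$|\mathcal E_{S_n}(Y-Z^*)(t)|^p=\Bigl|\int_a^bh_t\,u\Bigr|^p\le(b-a)^{p-1}\int_a^b|u|^p.$$

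Integration over $t$ gives

$$\|\mathcal E_{S_n}(Y-Z^*)\|_p\le\Delta_n\,\|u\|_p.$$

Finally, by the Cauchy–Schwarz inequality and Lemma 2,

$$E\bigl(n\Delta_n\|u\|_p\bigr)^p\le\bigl(E(n\Delta_n)^{2p}\bigr)^{1/2}\bigl(E\|u\|_p^{2p}\bigr)^{1/2}\to0.\qquad\square$$

### 5.4. Integration and reconstruction

By Lemma 3 and Minkowski's inequality, replacing $\mathcal E_{S_n}Y$ by $\mathcal E_{S_n}Z^*$ changes either error in Theorem 1 by $o(1/n)$. For integration we use here $p=2$ and $|\int_0^1v|\le\|v\|_2$.

Since $Z^*$ is independent of $S_n$, Lemma 1 applies conditionally on $S_n$. Its remainder terms are uniformly small, because $\Delta_n\le1/k$ for every realization. Taking expectations and using Lemma 2, we obtain

$$n^2\,E\Bigl(\int_0^1\mathcal E_{S_n}Z^*\Bigr)^2=\frac1{12}\,E\int_0^1\alpha^2(n\ell_n)^2+o(1)\cdot E(n\Delta_n)^2\ \longrightarrow\ \frac1{12}\int_0^1\alpha^2\psi^{-2}$$

and

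$$n^{p/2}\,E\|\mathcal E_{S_n}Z^*\|_p^p=c_p\nu_p\,E\int_0^1\alpha^p(n\ell_n)^{p/2}+o(1)\cdot E(n\Delta_n)^{p/2}\ \longrightarrow\ c_p\nu_p\int_0^1\alpha^p\psi^{-p/2}.$$

For integration, $\lambda=2/3$, and the first limit is

$$\frac1{12}\Bigl(\int_0^1\alpha^{2/3}\Bigr)^3=\frac1{12}\,\|\alpha\|_\lambda^2.$$

For reconstruction, $\lambda(1+p/2)=p$, and the second limit is

$$c_p\nu_p\Bigl(\int_0^1\alpha^\lambda\Bigr)^{1+p/2}=c_p\nu_p\,\|\alpha\|_\lambda^p.$$

Taking roots proves Theorem 1. □
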